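# Lossless Outlier Removal for k-Means

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common way to cluster noisy data is to delete suspicious points and then run an ordinary k-means algorithm. We ask how many points must be deleted for the first step to be *lossless*: the optimal cost of the remaining points should be at most the optimal cost of k-means with $z$ outliers. We work in general metrics in which every data point may be a center.

If the remaining points may use $k+1$ centers, we show that $z\cdot 2^{O(\sqrt{\log k})}\log^3 n$ deletions suffice. Our randomized algorithm has no parameters. It outputs one ranking of the $n$ points that, with high probability, works for all $k$ and $z$. We also show that the factor $2^{\Theta(\sqrt{\log k})}$ is necessary. This holds unconditionally when $k$ is unknown, and for all polynomial-time algorithms that know $k$ unless NP = RP. With no extra center, the same ranking loses a factor $1+\epsilon$ after $O((z/\epsilon)\log^3 n)$ deletions and nothing after $O(\sqrt{nz}\log^3 n)$ deletions. For unknown $k$, both bounds are optimal up to the logarithmic factors.

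## 1. INTRODUCTION

The k-means problem asks for $k$ centers that minimize the sum of squared distances from the data points to their closest centers. Decades of work have produced fast heuristics, approximation algorithms and exact solvers for it. They all inherit one weakness from the objective: a few remote points can determine the solution.

**Clustering with outliers.** The standard remedy lets the solution ignore $z$ points [7]. Gupta, Kumar, Lu, Moseley and Vassilvitskii [10] gave a local search algorithm for this problem that is a 274-approximation and discards $O(kz\log(n\Delta))$ points, where $\Delta$ is the aspect ratio. Constant factors are now known with exactly $z$ outliers [17], most recently $9+\epsilon$ [13].

These algorithms choose the outliers and the centers together. Gupta et al. contrast this with the two-step approach, in which an outlier detector runs first and ordinary k-means runs second, and their experiments favor the integrated method. Yet the two-step approach has clear advantages. The data is cleaned once, any k-means algorithm can follow, and $k$ can be chosen afterwards.

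Say that a deletion step has *loss* $\rho$ if the ordinary optimum of the remaining points is at most $\rho$ times the optimum with $k$ centers and $z$ outliers. Im et al. [11] achieve loss 9 with $(3k+2)z$ deletions. Jiang and Zhou [14] achieve loss 5.98 with $z$ deletions when every optimal cluster has at least $3z$ points. Any such loss multiplies the approximation ratio of the algorithm that follows. This raises the question we study: how many deletions does it take to lose nothing?

**Our contributions.** A simple peeling argument is lossless with $O(kz)$ deletions (Section 2.2). If one set of deletions must serve every number of centers up to $k$, that bound cannot be improved. We show that a single extra center lowers the factor $k$ to $2^{\Theta(\sqrt{\log k})}$, up to polylogarithmic factors in $n$.

| Method | Loss | Centers | Deletions | Requires |
|---|---|---|---|---|
| [11] | 9 | $k$ | $(3k+2)z$ | $z$, optimal cost |
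| [14] | 5.98 | $k$ | $z$ | $z$, clusters of size $\ge 3z$ |
| [13] | $9+\epsilon$ | $k$ | $z$ | $k,z$ |
| Peeling | 1 | $k$ | $9(k+1)z$ | $k,z$ |
| Theorem 2(i) | 1 | $k+1$ | $z\,2^{O(\sqrt{\log k})}\log^3 n$ | no parameters |
| Theorem 2(ii) | $1+\epsilon$ | $k$ | $O((z/\epsilon)\log^3 n)$ | no parameters |
| Theorem 2(iii) | 1 | $k$ | $O(\sqrt{nz}\log^3 n)$ | no parameters |

The last three rows are prefixes of one random ranking, computed from nearest-neighbor distances. After deleting the prefix in Theorem 2(i), any $\rho$-approximation for ordinary $(k+1)$-means has cost at most $\rho$ times the optimum with $k$ centers and $z$ outliers. The only assumption is that every data point, deleted or not, is an allowed center.

We then construct metrics on which $z\cdot2^{\Omega(\sqrt{\log k})}$ deletions are needed, even with the extra center (Theorem 4). Unless NP = RP, being told $k$ and $z$ does not help a polynomial-time algorithm beat this bound (Theorem 5). So for efficient lossless removal with one extra center, a detector that knows nothing about the clustering task is optimal up to the constant in the exponent and logarithmic factors.

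Both bounds come from the same phenomenon. Deleting an isolated point usually saves its cost or frees its center. It does neither if the point is a center that serves a distant cloud of other points. If most isolated points are of this kind, then their clouds supply many more costly points at the next smaller distance scale. Descending $j$ scales reduces the saving per deletion by a factor $2^{O(j)}$. Growth by $2^j$ on each of $j$ scales reaches a factor $k$ at $j=\sqrt{\log k}$, and by then the costly points outnumber the points near centers.

Our results are theoretical. The constants are large, we report no experiments, and the $2^{\Omega(\sqrt{\log k})}$ lower bounds use non-Euclidean metrics.

## 2. BACKGROUND

### 2.1 Notation

Let $(X,d)$ be a metric space of allowed centers, either finite or Euclidean. Let $U$ be a collection of $n\ge2$ data points of $X$, some of which may coincide. For $P\subseteq U$ and a nonempty finite $C\subseteq X$, let
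$$cost(P,C)=\sum_{x\in P}d(x,C)^2,\qquad \mathrm{OPT}_k(P)=\min_{|C|\le k}cost(P,C),$$
and let $\mathrm{OPT}_{k,z}=\min_{|Z|\le z}\mathrm{OPT}_k(U\setminus Z)$. A set $Z\subseteq U$ is *lossless for $(k,z)$ with $k'$ centers* if
$$\mathrm{OPT}_{k'}(U\setminus Z)\le \mathrm{OPT}_{k,z}.$$
Deletions do not change $X$, so a superset of a lossless set is lossless. The points that are not deleted are *survivors*. We write $a_+=\max\{a,0\}$, and $\log$ has base 2.

Given $P$, let $B(x,t)=\{y\in P: d(x,y)\le t\}$. Let $r_s(x)$ be the distance from $x\in P$ to its $s$th nearest other point of $P$, or $\infty$ if there is none. The set
$$N(s,t)=\{x\in P:|B(x,t)|\le s\}=\{x\in P:r_s(x)>t\}$$
is a prefix of $P$ in nonincreasing order of $r_s$.

### 2.2 A peeling algorithm

As a baseline, we combine farthest-first traversal [8] with the peeling idea of Agarwal, Har-Peled and Yu [1]. Repeat $9z$ times: delete the first $k+1$ points of a farthest-first traversal of the remaining data.

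This is lossless with $k$ centers. Fix an optimal solution with outliers, and let $\theta$ be the largest distance from a final survivor to its centers. In each round there is an $r$ such that the deleted points are pairwise at least $r$ apart and every remaining point is within $r$ of one of them. Two of them share a center. Hence some deleted point is at distance at least $\max\{r/2,\theta-r\}\ge\theta/3$ from the centers. If $a\le z$ outliers survive, at least $9z-(z-a)\ge 9a$ of these points are inliers. Their cost pays for the surviving outliers.

## 3. THE ALGORITHM

This section describes the ranking, bounds its running time and states its guarantee. The cost analysis is in Section 5.

### 3.1 Sampling from nearest-neighbor rankings

The classical distance-based detector [16, 19] fixes $s$ and deletes the points with the largest $r_s$. Our procedure Filter differs in three ways.

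(i) It uses every power of two for $s$.

(ii) It samples from the whole order, taking the $i$th point with probability about $b/i$ for a budget $b$.

(iii) It sometimes deletes a whole neighborhood, which can make a center unnecessary.

**Algorithm 1** One filtering pass

```
Filter(P, b)
  Z ← ∅
  for s = 1, 2, 4, ..., 2^⌈log n⌉ do
    sort P as x_1, x_2, ... by nonincreasing r_s
    for each i do
      {single deletion}
      with probability min{1, b/i}, add x_i to Z
      {group deletion at x_i}
      if s ≤ b then with probability min{1, b/(s·i)},
        add to Z the 2s points of P nearest to x_i, including x_i
  return Z
```

All coins are independent, and ties are broken arbitrarily. Neighbors always refer to $P$, which does not change during a call. If $|P|<2s$, a group deletion takes all of $P$.

**Algorithm 2** The outlier ranking

```
Rank(U)
  for b = 1, 2, 4, ..., 2^⌈log n⌉ do
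    Z1 ← Filter(U, b)
    Z2 ← Filter(U \ Z1, b)
    append the points of Z1 ∪ Z2 not yet listed
  return the list
```

The last round lists every remaining point.

### 3.2 Running time

THEOREM 1. *Given the distances,* Rank *runs in time $O(n^2\log n)$.*

PROOF. Sort the neighbors of every point once. A call to Filter restricts these lists to $P$ in time $O(n^2)$ and sorts $P$ in $O(\log n)$ ways. Its group deletions take time $O(n\sum_s s)=O(n^2)$. There are $O(\log n)$ calls. □

### 3.3 Clustering quality

Our main result is the following. A prefix longer than $n$ means the whole list.

THEOREM 2. *With probability $1-O(1/n)$, the list produced by* Rank *satisfies the following for all $k,z\in\{1,\dots,n\}$ and all $0<\epsilon\le1$.*

*(i) Its first $O(z\,2^{13\sqrt{\log k}}\log^3 n)$ points are lossless for $(k,z)$ with $k+1$ centers.*

*(ii) The set $Z$ of its first $O((z/\epsilon)\log^3 n)$ points satisfies $\mathrm{OPT}_k(U\setminus Z)\le(1+\epsilon)\mathrm{OPT}_{k,z}$.*

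*(iii) Its first $O(\sqrt{nz}\log^3 n)$ points are lossless for $(k,z)$ with $k$ centers.*

The algorithm only compares distances, so it behaves identically on the metric $\sqrt d$. The proof uses only the triangle inequality, and so the same list also satisfies Theorem 2 for the k-median objective.

We first bound the length of the list after each round.

LEMMA 3. *With probability $1-O(1/n)$, for every $b$, the list has $O(b\log^2 n)$ points after round $b$.*

PROOF. Fix a call and a value of $s$. The expected number of single deletions is at most $\mu=b(1+\ln n)$. The expected number of group deletions is at most $\mu=(b/s)(1+\ln n)$, and these occur only if $s\le b$. In both cases $\mu\ge\ln n$, so by a Chernoff bound the count exceeds $6\mu$ with probability at most $2^{-6\mu}\le n^{-4}$. A group has at most $2s$ points, so each value of $s$ contributes $O(b\log n)$ points. Sum over $s$ and over the rounds. □

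## 4. LOWER BOUNDS

We show that the three bounds in Theorem 2 are nearly optimal. Throughout this section $X=U$.

THEOREM 4. *For all $z\ge16$ and all sufficiently large $K$, there is a metric on at most $zK$ points with the following property. Any set that is lossless for $(k,z)$ with $k+1$ centers for every $k\le K$ has at least $z\cdot2^{\Omega(\sqrt{\log K})}$ points.*

THEOREM 5. *There is a constant $c>0$ such that the following holds unless NP = RP. No randomized polynomial-time algorithm, given a finite metric $U$, $k$ and $z$, finds with probability $2/3$ a set of at most $z\,2^{c\sqrt{\log k}}(\log n)^{O(1)}$ points that is lossless for $(k,z)$ with $k+1$ centers. This holds already for $z=16$.*

Both proofs use one construction. It has $M$ *scenarios*, selected by the number of centers. Every scenario has some expensive points, but each point is expensive in at most two scenarios.

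### 4.1 The instance

Let $M\ge16$ be a power of two. Scenarios and *labels* are numbers in $\{1,\dots,M\}$. Put $f_i=M+i$ and $e_j=(4/3)^j$. Let $H$ be the largest integer with $e_H^2\le M/3$, so that $e_H^2>3M/16$.

The data points are the vertices of a weighted graph, with shortest-path distances. The *hub* is a vertex holding $3M$ coincident points. A *site* is joined to the hub by an edge of length 1. An *element* is joined to the hub by an edge of length $5/3$, and to one or two *owners* by edges of length $4/3$. An element with one owner is *private*.

**Switches.** A switch with label $i$ has three sites $a,c,c'$. Site $a$ has $f_i-2$ private elements, and each of $c,c'$ has $f_i-1$. The *private group* of a site consists of the site and its private elements. There are also $M$ *shared* elements owned by $a$ and $c$, and $M$ owned by $a$ and $c'$.

**The tree.** Its root is at level $H+1$ and its leaves are at level 1. A *node* at level $j\le H$ has a label and is joined to its parent by an edge of length $e_j$. The root has no label. Let $A(v)$ be the set of all labels other than those of $v$ and its parent.

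- An internal node $v$ has $2M$ children with each label in $A(v)$.
- A leaf $v$ has $2M$ switches with each label in $A(v)$. Each is attached by a *link* element, owned by $v$ and the switch's site $a$.
- A leaf $v$ has one more switch, with the label of $v$. Its site $a$, the *companion* of $v$, is joined directly to $v$ by an edge of length $4/3$.

The tree, switches and links form the *main part*. It has $2^{O(\log^2M)}$ points.

**The graph part.** Given a graph $G$, possibly empty, add a site for each vertex of $G$. For each edge of $G$, add $3M$ elements owned by its endpoints. Let $vc(G)$ be the size of a minimum vertex cover.

### 4.2 Solutions and dual values

Fix a scenario $\omega$ and let $f=f_\omega\in(M,2M]$. The solution $C_\omega$ opens:

- the hub and a minimum vertex cover of $G$;
- every node $v$ with $\omega\in A(v)$;
- in each switch with label $i$, site $a$ if $\omega\ne i$, and sites $c,c'$ if $\omega\le i$.

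Write $|C_\omega|=k_\omega+vc(G)$. By symmetry, the number of open nodes does not depend on $\omega$, and every label appears on the same number $S$ of switches. A switch has 3, 2 or 1 open sites when $\omega<i$, $\omega=i$ or $\omega>i$, respectively. Therefore
$$k_\omega=k_1-2S(\omega-1).\tag{1}$$

A closed node is *paying* if its own label is $\omega$, and *idle* if its parent's label is $\omega$. The parent of a paying node is open, while its children (or its companion) are closed. The children (or the companion) of an idle node are open.

We certify $C_\omega$ with the standard facility location dual [12]. Define values $\alpha_x$ on the main part as follows.

- An open node has $\alpha_x=0$.
- A paying node at level $j$ has $\alpha_x=e_j^2+f/(2M)$.
- An idle node has $\alpha_x$ equal to the squared length of its downward edges.
- A site has $\alpha_x=\beta_x$, and an element has $\alpha_x=16/9+\beta_x$.

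The numbers $\beta_x\in[0,1]$ are set as follows.

- In a private group of size $g$, $\beta_x=\min\{1,f/g\}$.
- A shared element of a switch with label $i$ has $\beta_x=(\omega-i+1)/(2M)$ if $\omega>i$, and 0 otherwise.
- A link has $\beta_x=f/(2M)$ if its switch has label $\omega$, and 0 otherwise.

Say that $x$ *offers* $(\alpha_x-d(x,y)^2)_+$ to a vertex $y$.

LEMMA 6. *(i) The hub is offered nothing. Each vertex of the main part is offered at most $f$ in total, and exactly $f$ if it is open.*

*(ii) Each $x$ in the main part has $\alpha_x\ge d(x,C_\omega)^2$ and makes a positive offer to at most one open vertex.*

PROOF. We first check that a point makes positive offers only to itself and its neighbors. Every path with two or more edges has length at least 2, and sites and elements have $\alpha_x\le25/9$. From a node at level $j\le H$, such a path has length at least $\frac54e_j$. Indeed, this is clear if the path starts upward, and two downward steps have length $\frac{21}{16}e_j$ for $j\ge3$, length $8/3$ for $j=2$, and length at least $7/3$ for $j=1$. Such a node has $\alpha_x\le e_j^2+1\le\frac{25}{16}e_j^2$. These bounds also show that every edge is a shortest path.

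It follows that sites and idle nodes offer only to themselves. An element offers $\beta_x$ to each owner and nothing to the hub. A paying node offers $f/(2M)\le 1$ to its parent, and a paying leaf offers the same to each of its other neighbors.

(i) An open node receives $f/(2M)$ from each of its $2M$ children or links with label $\omega$, and nothing else. A closed node receives offers only from itself and its parent, in total at most $2e_H^2+1\le M$. An element receives less than 4. For a switch with label $i$ there are three cases.

- If $\omega<i$, each site receives exactly $f$ from its private group and nothing else.
- If $\omega=i$, the same holds for $c$ and $c'$. The closed site $a$ receives $f-1$ from its group and at most 1 from its link or leaf.
- If $\omega>i$, site $a$ receives $(f_i-1)+(\omega-i+1)=f$. Each of $c,c'$ receives $f_i+(\omega-i+1)/2\le f$.

(ii) The private group of a closed site has $\beta_x=1$, so its values equal its squared distances to the hub. Every other element has an open owner, and it has $\beta_x=0$ if it has two. The only open neighbor of a paying node is its parent. An idle node has an open neighbor at distance $\sqrt{\alpha_x}$. The claim is immediate for open nodes and open sites. □

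Set $\alpha_x=0$ on the hub and $\alpha_x=3$ on the graph part. Say that $Z$ *flags* $\omega$ if, in scenario $\omega$, the sum $\alpha(Z)=\sum_{x\in Z}\alpha_x$ exceeds $M$. This can be tested without knowing $vc(G)$.

LEMMA 7. *A set $Z$ flags at most $3|Z|$ scenarios. If $|Z|\le M$ and $Z$ is lossless for $(k,16)$ with $k+1$ centers, where $k=k_\omega+vc(G)$, then $Z$ flags $\omega$.*

PROOF. A node has a nonzero value in at most two scenarios, and these values sum to at most $2e_H^2+1\le M$. All other values are at most 3. So $\alpha(Z)$, summed over all scenarios, is at most $3M|Z|$. This proves the first claim.

For the second, we bound $cost(U\setminus Z,C)+f|C|$ from below for an arbitrary $C$. At least $2M\ge f$ hub points survive, and all other vertices are at distance at least 1 from them. So we may assume that $C$ contains the hub. The expression then splits into $f$ for the hub, a term for the main part and a term for the graph part.

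In the main part, $d(x,C)^2$ is at least $\alpha_x$ minus the offer of $x$ to its nearest center. By Lemma 6(i), this term is at least the total value of the survivors in the main part. By Lemma 6, equality holds when $C=C_\omega$ and nothing is deleted.

In the graph part, restoring a deleted point costs less than 3. With all points present, a minimum vertex cover minimizes this term. Indeed, a center at an element saves less than $3<f$, covering an uncovered edge saves at least $3M>f$, and a site otherwise saves only $1<f$. Altogether,
$$\mathrm{OPT}_{k+1}(U\setminus Z)+(k+1)f\ \ge\ cost(U,C_\omega)+kf-\alpha(Z).$$

Discarding 16 paying children of the root shows that $\mathrm{OPT}_{k,16}\le cost(U,C_\omega)-16e_H^2<cost(U,C_\omega)-3M$. If $Z$ is lossless, then $\alpha(Z)>3M-f\ge M$. □

### 4.3 Proofs of the two theorems

PROOF OF THEOREM 4. Let $G$ be empty, and take the largest $M$ for which the instance has at most $K$ points. Then $M=2^{\Omega(\sqrt{\log K})}$ and every $k_\omega\le K$. Replace each point by $\mu=\lfloor z/16\rfloor$ coincident copies.

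The proof of Lemma 7 applies with the price $f$ of a center, the number of outliers, the flagging threshold and the bound on $|Z|$ all multiplied by $\mu$. A set $Z$ now flags at most $3|Z|/\mu$ scenarios. If $|Z|\le\mu M$, it must flag all $M$ of them. Hence $|Z|\ge\mu M/3$. □

PROOF OF THEOREM 5. We use such an algorithm to solve SAT, through the pruning argument known from membership comparable sets [3, 4, 18]. Let $\varphi$ be a formula of large length $L$, and let $M=2^{\lceil\sqrt{\log L}\rceil}$. Call a partial assignment *good* if it extends to a satisfying one.

Suppose that, given partial assignments $\pi_1,\dots,\pi_M$, we can name an index $\omega$ such that $\pi_\omega$ is not the only good one. Then we can fix the variables one at a time, doubling a list of partial assignments and pruning it back below length $M$. If $\varphi$ is satisfiable, the list always contains a good assignment, and we finish with a satisfying one.

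To find such an index, for $1\le i\le\log M$ let $\varphi_i$ be a 3-CNF formula that is satisfiable exactly when some $\pi_\omega$ is good and bit $i$ of $\omega-1$ is 0. Let $u_i=1$ if $\varphi_i$ is unsatisfiable and $u_i=0$ otherwise. Put $\omega^*=1+\sum_i2^{i-1}u_i$. If $\pi_\omega$ is the only good assignment, then $\omega=\omega^*$. So it suffices to find any $\omega\ne\omega^*$.

The textbook reduction turns a formula with $m$ clauses into a graph whose independence number is $m$ if the formula is satisfiable, and smaller otherwise. Add $m-1$ independent vertices, each adjacent to all old vertices. Applied to $\varphi_i$, this gives a graph $G_i$ with $vc(G_i)=g_i+u_i$ for a known $g_i$.

Let $G$ consist of $2^iS$ disjoint copies of each $G_i$. Then $vc(G)=g+2S(\omega^*-1)$ for a known $g$. By (1), the known number $k=k_1+g$ equals $k_{\omega^*}+vc(G)$.

The resulting instance has at most $L^{c_1}$ points for an absolute constant $c_1$. With $c=1/(2\sqrt{c_1})$ and $z=16$, a successful run returns at most $M/30$ points. We ignore larger outputs. By Lemma 7, each run flags at most $M/10$ scenarios, and it flags $\omega^*$ with probability at least $2/3$. After $L$ runs, the least often flagged scenario differs from $\omega^*$ with probability $1-e^{-\Omega(L)}$. There are at most $LM$ pruning steps, so SAT is in RP. □

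### 4.4 No extra center

The next result shows that the peeling bound and Theorem 2(ii) and (iii) are nearly optimal when $k$ is unknown.

THEOREM 8. *For all $K\ge2$ and $z\ge1$ there are $n=(K+2)Kz$ points on a line such that any $Z$ with $\mathrm{OPT}_k(U\setminus Z)\le(1+\frac1{2K})\mathrm{OPT}_{k,z}$ for every $k\le K$ has at least $Kz/4$ points.*

PROOF. Place $2Kz$ points at 0 and $Kz$ points at each of $Q,Q^2,\dots,Q^K$, where $Q$ is large. If $|Z|<Kz/4$, some location $Q^i$ loses fewer than $z/4$ points. Let $k=K+1-i$. Centers at $0,Q^{i+1},\dots,Q^K$ give $\mathrm{OPT}_{k,z}\le(K-1+o(1))zQ^{2i}$ as $Q\to\infty$.

Any $k$ centers miss one of the $k+1$ sets $\{0,Q,\dots,Q^{i-1}\},\{Q^i\},\dots,\{Q^K\}$. In each case the survivors in that set cost at least $(K-\frac14-o(1))zQ^{2i}$. For large $Q$, the ratio exceeds $1+\frac1{2K}$. □

## 5. ANALYSIS OF CLUSTERING QUALITY

We now prove Theorem 2. For $\lambda>0$, define the *truncated cost*
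$$T_\lambda(P,C)=\sum_{x\in P}\min\{d(x,C),\lambda\}^2 .$$
Each outlier contributes at most $\lambda^2$, which gives the following.

FACT 1. *If $C^*$ is optimal for $k$ centers and $z$ outliers, then $T_\lambda(U,C^*)\le\mathrm{OPT}_{k,z}+z\lambda^2$.*

For a suitable $\lambda$, the first call to Filter lowers the truncated cost by $z\lambda^2$. The second call removes the truncation at no charge.

Sections 5.1–5.3 concern one call $Z=\text{Filter}(P,b)$. The center set $C$ and the numbers $0<t\le\lambda$ are fixed before its coins are tossed. Write
$$\delta(x)=d(x,C),\qquad w(x)=\min\{\delta(x),\lambda\}^2 .$$
Assign each point of $P$ to a nearest center. The points assigned to $c$ form its *cell*. A point is *inner* if $\delta(x)\le t/2$ and *outer* otherwise. Let $\Psi$ be the total weight $w$ of the outer points. For $Y\subseteq P$, let
$$gain(Y)=\sum_{x\in P}\big(w(x)-d(x,Y)^2\big)_+,$$
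with $gain(\emptyset)=0$. Put $\ell=5\ln n$. We call an event *likely* if it fails with probability at most $ne^{-\ell}=n^{-4}$.

FACT 2. *If $x\in N(s,t)$ is inner, then $B(x,t)$ contains all inner points of its cell. In particular, that cell has at most $s$ inner points.*

This is immediate from the triangle inequality.

FACT 3. *Let $s$ be a value used by* Filter*, let $W\subseteq N=N(s,t)$, and let $1\le a\le|W|$ be an integer. If $b\ge2a\ell|N|/|W|$, it is likely that at least $a$ points of $W$ are deleted.*

PROOF. Since $N$ is a prefix of the order, each of its points is singly deleted with probability at least $\min\{1,b/|N|\}$. Split $W$ into $a$ parts of size at least $|W|/(2a)$. Each part is missed with probability at most $e^{-\ell}$. □

### 5.1 Closing centers

If $N(s,t)$ is much larger than the outer points can account for, then group deletions make several centers cheap to close.

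LEMMA 9. *Let $s$ be a value used by* Filter*, let $N=N(s,t)$, and let $q\ge1$ be an integer. Suppose that*
$$|N|\ge\max\{48\Psi/t^2,\ 12qs\}\quad\text{and}\quad b\ge12qs\ell .$$
*Then it is likely that there is a set $D\subseteq C$ of $q$ centers with the following property. For all $D'\subseteq D$ and $Y\subseteq P$, the set $C'=(C\setminus D')\cup Y$ satisfies $d(y,C')\le7\delta(y)$ for every survivor $y$, and*
$$T_\lambda(P\setminus Z,C')\le T_\lambda(P,C)-gain(Y)+3|D'|st^2 .$$

PROOF. Call a center *light* if the outer points of its cell have total weight at most $st^2/20$. Let $W$ be the set of inner points of $N$ whose centers are light.

An outer point has weight more than $t^2/4$, so there are at most $4\Psi/t^2$ outer points. At most $20\Psi/(st^2)$ centers are not light, and by Fact 2 each has at most $s$ inner points in $N$. Hence $|W|\ge|N|-24\Psi/t^2\ge|N|/2$.

The cells divide $W$ into pieces of size at most $s\le|N|/(12q)$. Merge pieces greedily into $3q$ disjoint bundles, each of size between $|N|/(12q)$ and $|N|/(6q)$. A group deletion occurs at each point of $N$ with probability at least $\min\{1,b/(s|N|)\}$. So a bundle has no group deletion with probability at most $e^{-b/(12qs)}\le e^{-\ell}$. It is therefore likely that $3q$ distinct light centers each have a group deletion at a point of $W$ in their cell.

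Let $c$ be such a center and $x$ the corresponding point. The cell of $c$ has at most $s$ inner points and at most $s/5$ outer points. Thus the $2s$ deleted neighbors of $x$ include a point $v$ in the cell of another center $c'$. We call $c'$ the *backup* of $c$.

The deleted neighbors also include all of $B(x,t)$. By Fact 2, every survivor $y$ in the cell of $c$ is outer, so $\delta(x)\le\delta(y)$. Since $y$ survives, $d(x,v)\le d(x,y)$. Therefore
$$d(v,c')\le d(v,c)\le d(x,y)+\delta(x)\le\delta(y)+2\delta(x)\le3\delta(y),$$
and $d(y,c')\le d(y,c)+d(c,v)+d(v,c')\le7\delta(y)$.

The graph that joins each of the $3q$ centers to its backup has out-degree at most one, so it is 3-colorable. Let $D$ consist of $q$ of these centers with the same color. None of their backups is in $D$, which proves the distance bound.

A survivor outside the cells of $D'$ has new truncated cost at most $\min\{w(y),d(y,Y)^2\}$. The sum of this quantity over all of $P$ is $T_\lambda(P,C)-gain(Y)$. The survivors in one cell of $D'$ have total new truncated cost at most $49st^2/20<3st^2$. □

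### 5.2 Lowering the truncated cost

LEMMA 10. *Suppose $4t\le\lambda$. Let $F=\{x\in P:\delta(x)\ge4t\}$, and let $h$ be a positive integer with $|F|\ge8h$. Assume one of the following:*

*(a) $b\ge800\,\ell h\Psi/(t^2|F|)$;*

*(b) $|F|\ge|C|h$ and $b\ge24\ell h$;*

*(c) $b\ge100\,\ell\Psi/t^2$.*

*Then it is likely that some $C'$ satisfies $d(y,C')\le7\delta(y)$ for every survivor $y$, and*
$$T_\lambda(P\setminus Z,C')\le T_\lambda(P,C)-ht^2 .$$
*Here $|C'|\le|C|+1$ under (a) or (b), and $|C'|\le|C|$ under (c).*

PROOF. Let $s$ be the least power of two for which $N=N(s,t)$ contains at least half of $F$. It exists among the values used by Filter, because $N(s,t)=P$ for $s\ge n$. Let $F'=\{x\in F:|B(x,t)|>s/2\}$. Then $|F'|\ge|F|/2$, by minimality if $s>1$ and trivially if $s=1$. Put $q=\lceil h/s\rceil$.

*What $q$ new centers gain.* Greedily choose points of $F'$ that are pairwise more than $2t$ apart, stopping at $q$ points or when none is left. Call this set $Y$. We claim that
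$$gain(Y)\ge4qst^2 .\tag{2}$$
If $|Y|=q$, the balls $B(y,t)$ for $y\in Y$ are disjoint. Each has more than $s/2$ points, and each of these gains at least $9t^2-t^2$. Otherwise $q\ge2$, so $qs<2h$, and all of $F'$ lies within $2t$ of $Y$. Then at least $4h$ points gain at least $16t^2-4t^2$ each. This proves (2).

If $s>h$, then $q=1$, and $C'=C\cup Y$ proves the lemma under (a) or (b). So we may assume $s\le h$ under these two conditions.

*What single deletions gain.* Let $W$ be the set of outer points of $N$, so that $|W|\ge|F|/2\ge4h$. Deleting $4h$ of them saves at least $ht^2$. By Fact 3, we can take $C'=C$ whenever
$$b\ge8h\ell|N|/|W| .\tag{3}$$

Under (b), Fact 2 gives $|N|\le|W|+|C|s\le|W|+|F|\le3|W|$, and (3) holds.

The inequality in (c) implies the one in (a). Under either condition, if $|N|<48\Psi/t^2$, then $|N|/|W|\le96\Psi/(t^2|F|)$, and (3) holds again.

*The remaining case.* Now (a) or (c) holds and $|N|\ge48\Psi/t^2$. The ball of radius $t$ around a point of $F'$ shows that $\Psi\ge9st^2/2$. Also $\Psi\ge16t^2|F|\ge128ht^2$. Hence $qs\le h+s\le\Psi/t^2$, and so $|N|\ge12qs$.

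Under (c), this also gives $b\ge12qs\ell$. Under (a), the same bound follows from $qs\le2h$ and $\Psi\ge16t^2|F|$. Apply Lemma 9 and take $C'=(C\setminus D)\cup Y$. Then $|C'|\le|C|$, and by (2) the truncated cost falls by at least $4qst^2-3qst^2\ge ht^2$. □

### 5.3 Removing the truncation

LEMMA 11. *Suppose $\lambda=28t$, at most $m$ points are outer for some $m\ge1$, and $b\ge40000\,m\ell$. Then it is likely that some $C'\subseteq C\cup P$ with $|C'|\le|C|$ has every survivor within distance $\lambda$ and satisfies $cost(P\setminus Z,C')\le T_\lambda(P,C)$.*

PROOF. Let $s$ be the least power of two with $|N(s,t)|>40000m$. If there is none, then $|P|\le b$ and every point is deleted. If $s>1$, then $N(s/2,t)$ is a prefix of length at most $b$, so it is deleted with certainty. Thus every survivor $y$ has $|B(y,t)|>s/2$. This is also true for $s=1$.

Among the survivors with $\delta(y)>4t$, choose a maximal set $Y$ of points that are pairwise more than $2t$ apart. The balls $B(y,t)$ for $y\in Y$ are disjoint and consist of points with $\delta>3t$. Hence
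$$|Y|\le q:=\lfloor2m/s\rfloor\qquad\text{and}\qquad gain(Y)\ge4|Y|st^2 .$$
If $q=0$, every survivor is within $4t$ of $C$, and we take $C'=C$.

Otherwise Lemma 9 applies. Indeed, $s$ and $q$ do not depend on the coins, $12qs\le24m$, and $48\Psi/t^2\le48\cdot28^2m<40000m$. Choose $D'\subseteq D$ with $|D'|=|Y|$, and let $C'=(C\setminus D')\cup Y$.

A survivor with $\delta(y)>4t$ is within $2t$ of $Y$. Any other survivor is within $7\delta(y)\le\lambda$ of $C'$. So the truncation has no effect, and
$$cost(P\setminus Z,C')\le T_\lambda(P,C)-4|Y|st^2+3|Y|st^2\le T_\lambda(P,C).\qquad\square$$

### 5.4 The final step

PROOF OF THEOREM 2. By Lemma 3, it suffices to prove the three guarantees for $Z_1\cup Z_2$ in a round with, respectively,
$$b=O(\ell z\,2^{13\sqrt{\log k}}),\qquad b=O(\ell z/\epsilon),\qquad b=O(\ell\sqrt{nz}).$$
If the required $b$ is at least $n$, the prefix is the whole list and there is nothing to prove.

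Fix $k$, $z$ and an optimal center set $C^*$, and let $\delta(x)=d(x,C^*)$. Put $\kappa=1568^2$ and $m=8\kappa z$. We always require $b\ge40000m\ell$, so we may assume $n\ge m$. Let $\tau$ be the $m$th largest value of $\delta$ on $U$.

Suppose $\tau=0$. Apply Lemma 11 to the second call, with $C=C^*$ and with $28t$ smaller than every positive distance in $U\cup C^*$. The survivors then have cost 0 with at most $k$ centers, and all three claims hold. From now on, assume $\tau>0$ and let $\lambda=392\tau$.

**The second call.** Suppose that, after the first call, $C'$ satisfies $d(y,C')\le7\delta(y)$ for all $y\in U\setminus Z_1$. Fewer than $m$ of these points are farther than $7\tau$ from $C'$. Condition on the first call and apply Lemma 11 with $t=14\tau$. It is likely that
$$\mathrm{OPT}_{|C'|}\big(U\setminus(Z_1\cup Z_2)\big)\le T_\lambda(U\setminus Z_1,C').\tag{4}$$
By Fact 1, the round is lossless if the first call yields such a $C'$ with truncated cost at most $T_\lambda(U,C^*)-z\lambda^2$.

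**Scales.** For $j\ge0$, let
$$t_j=\frac{\tau}{4\cdot8^j},\qquad h_j=64^j\kappa z,\qquad n_j=|\{x\in U:\delta(x)\ge4t_j\}| .$$
Then $h_jt_j^2=z\lambda^2$ and $n_0\ge m=8h_0$. We apply Lemma 10 to the first call with $C=C^*$, $t=t_j$ and $h=h_j$, so that $|F|=n_j$. Since $t_j/2=4t_{j+1}$, at most $n_{j+1}$ points are outer. Hence
$$\Psi/t_j^2\le n_{j+1}\lambda^2/t_j^2=64^j\kappa\,n_{j+1}.\tag{5}$$

**Part (i).** Let $J=\lceil\sqrt{\log k}\rceil$ and $R=64\cdot2^J$. Let $j$ be the least index below $J$ with $n_{j+1}<Rn_j$, or $j=J$ if there is none. Then $n_j\ge R^jm\ge8h_j$, as Lemma 10 requires.

If $j<J$, then by (5) condition (a) holds once $b\ge800\,\ell\kappa^2z\,64^{2j}R$. This bound is $O(\ell z\,2^{13J})$.

If $j=J$, then $n_J\ge2^{J^2}\cdot8h_J\ge kh_J$. So condition (b) holds once $b\ge24\ell h_J$, which is $O(\ell z\,2^{6J})$.

In both cases Lemma 10 saves $z\lambda^2$ with at most $k+1$ centers.

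**Part (ii).** Suppose $n_1<8\kappa z/\epsilon$. By (5) with $j=0$, condition (c) holds once $b\ge100\ell\kappa n_1$, which is $O(\ell z/\epsilon)$. The round is then lossless with $k$ centers.

Otherwise,
$$\mathrm{OPT}_{k,z}\ge(n_1-z)\frac{\tau^2}{64}\ge\frac{n_1\tau^2}{128}\ge\frac{z\lambda^2}{\epsilon}.$$
Now (4) with $C'=C^*$ and Fact 1 give the factor $1+\epsilon$.

**Part (iii).** If $n_1\le\sqrt{nz}$, condition (c) with $j=0$ holds for some $b=O(\ell\sqrt{nz})$.

Otherwise, apply Fact 3 to the first call with the largest $s$, so that $N=U$. Take $W=\{x:\delta(x)\ge\tau/8\}$ and $a=4h_0$. This requires $b\ge8h_0\ell n/n_1$, which is $O(\ell\sqrt{nz})$. Each deleted point of $W$ saves at least $t_0^2/4$. So $C'=C^*$ saves $h_0t_0^2=z\lambda^2$.

Finally, each triple $(k,z,b)$ involves a constant number of likely events, and these do not depend on $\epsilon$. A union bound over the $O(n^2\log n)$ triples completes the proof. □

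## 6. OTHER RELATED WORK

The closest works are the reductions of Im et al. [11] and of Jiang and Zhou [14]. Both use neighborhood counts with a single threshold of order $z$, and the latter analyzes the nearest-neighbor ranking of [19] directly. Agrawal et al. [2] reduce clustering with exactly $z$ outliers to ordinary clustering with loss $1+\epsilon$. Their reduction solves a number of ordinary instances that is exponential in $z$, whereas ours solves one.

Truncating distances, or equivalently charging a penalty per outlier, goes back to Charikar et al. [7]. It also underlies the sampling algorithms of Bhaskara et al. [5] and of Grunau and Rozhoň [9]. The latter obtain an $O(1/\epsilon)$-approximation with $(1+\epsilon)z$ outliers. These algorithms discard fewer points than ours but lose at least a constant factor.

Rerouting the cell of a closed center, as in Lemma 9, is a standard step in analyses of local search [10, 15]. Our swaps occur only in the proof. The choice of scale in Section 5.4 is an instance of the usual region-growing argument.

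Outlier scores that do not refer to a clustering objective have long been studied in the database literature [6, 16, 19]. Theorem 4 applies to all of them, however they are computed.

## 7. CONCLUSIONS

We determined the price of lossless outlier removal for k-means in general metrics. With one extra center, it is a factor $2^{\Theta(\sqrt{\log k})}$ in the number of deletions, up to polylogarithmic factors in $n$. A ranking without parameters attains this bound. Unless NP = RP, no polynomial-time algorithm does substantially better, even when it knows $k$ and $z$.

Several questions remain. Does the lower bound hold in Euclidean space, and how does the price depend on the dimension? How much of the factor $\log^3 n$ is needed? Can approximate nearest neighbors give the same guarantees in subquadratic time?
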